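# When can a random band matrix decay faster than the GOE? Channel placement and the gap in the $S$-matrix pole distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalent decay channels of strength $\gamma$ are attached to a fraction $m$ of the basis states of a real Gaussian band matrix. We ask whether these states can be chosen so that the gap between the $S$-matrix poles and the real axis exceeds its full matrix (GOE) value. The bandwidth satisfies $N^\varepsilon\le b\ll N$, and the band profile decreases monotonically and at least exponentially. The answer changes at $\gamma_*=(2m-1)/\sqrt{m(1-m)}$. For $\gamma>\gamma_*$, which includes every coupling when $m\le1/2$, the GOE gap can be exceeded as $N\to\infty$ if and only if the Fourier transform of the profile takes a negative value. For $\gamma<\gamma_*$ it can be exceeded for every such profile.

---

**1.** The resonances of a chaotic system with $N$ internal states and $M$ open channels are modelled [1–3] by the eigenvalues $E_n-\frac i2\Gamma_n$ of the effective Hamiltonian
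$$
\mathcal H=H-iVV^T .\tag{1}
$$
They are the poles of $S(E)=1-2iV^T(E-\mathcal H)^{-1}V$. For a T-invariant system, $H$ and the $N\times M$ matrix $V$ are real.

When $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE) and $M$ is proportional to $N$, the poles stay at a finite distance
$$
g=\tfrac12\min_n\Gamma_n
$$
from the real axis [4,5]. This gap sets the slowest decay rate of the system. The limiting cloud of poles has been computed rigorously as a Brown measure [6].

Savin [7] replaced the GOE by a random band matrix and found the same cloud after rescaling. His translation invariant saddle point requires the channels to be spread evenly on the scale of the band, which their orthogonality does not guarantee. Unlike the GOE, a band matrix has a preferred basis, so it matters where the channels are attached. One can therefore ask whether some arrangement makes a band matrix decay faster than a fully chaotic system with the same number and strength of channels.

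We know of no earlier work on this question. Couplings of finite rank to band matrices were studied in [8]. Spectra of nonhermitian matrices with a variance profile have been located through the stability of the Dyson equation [9], and outliers have been excluded for band matrices [10]. General Gaussian matrices can be compared with free operators [11,12]. These results concern a given model and do not optimize over the couplings. Optimization of damping has been studied for deterministic equations: uniform damping is not optimal for the wave equation [13], whereas a uniform jump rate is optimal in the Goldstein–Taylor model [14].

This Letter answers the question for the band ensembles defined below, with channels attached to individual basis states. The only case left open is one critical coupling at $m>1/2$, for profiles whose Fourier transform changes sign. The main step is a sharp inequality for stable solutions of the matrix Dyson equation. T-invariance then converts this inequality into a statement about actual poles.

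**2.** Let $f\ge0$ be even, nonincreasing on $[0,\infty)$ and continuous at $0$, with $\int f=1$ and $f(x)\le Ce^{-|x|/C}$. Put $\hat f(k)=\int f(x)\cos kx\,dx$. The exponential, Gaussian and triangular profiles have $\hat f\ge0$. A sharply cut band has $\hat f(k)=\sin k/k$, which changes sign.

The basis states form a ring of $N$ sites. Apart from symmetry, the entries of $H$ are independent centered real Gaussian variables with
$$
\langle H_{nl}^2\rangle=\tilde J_{nl}=J_{nl}(1+\delta_{nl}),\qquad J_{nl}=\frac1Z\sum_{j\in\mathbb Z}f\Big(\frac{n-l+jN}{b}\Big).
$$
The constant $Z=b+O(1)$ makes the rows of $\tilde J$ sum to one, which fixes the energy scale. If $|n-l|$ is the distance on the ring, then
$$
\tilde J_{nl}\le Cb^{-1}e^{-|n-l|/Cb},\qquad \tilde J_{nl}\ge c/b\quad\text{for }|n-l|\le cb.\tag{2}
$$

We fix $0<m<1$, $\gamma>0$ and $\varepsilon>0$, and let $N\to\infty$ with $M=\lfloor mN\rfloor$ and $N^\varepsilon\le b=o(N)$. Constants $c,C>0$ do not depend on $N$ or $V$. "With high probability" means with probability tending to one.

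The amplitudes are nonrandom and satisfy
$$
V^TV=\gamma\,1_M,\tag{3}
$$
so that $P=VV^T/\gamma$ is a projection of rank $M$. We speak of a *placement* when $P$ is diagonal, that is, when the channels are attached to $M$ chosen sites. The local channel density and its mean deviation are
$$
q_n=\sum_l\tilde J_{nl}P_{ll},\qquad \Delta=\frac1N\sum_n|q_n-m| .
$$

To write down the GOE gap, put $v=u+\gamma$ and $t_j=(1-m)u^{-j}+mv^{-j}$, where $u>0$ is determined by $t_2=1$. The upper edge of the cloud of [4,5,7] lies at the distance
$$
g_0=t_1-u=m\gamma/v^2
$$
from the real axis. We also set
$$
\sigma=u+v,\qquad p=uv,\qquad \gamma_*=\frac{2m-1}{\sqrt{m(1-m)}} .
$$
Since $u$ and $v$ solve $x^2=\sigma x-p$, we have
$$
\sigma t_1=1+p,\qquad pt_3=\sigma-t_1.\tag{4}
$$
Moreover,
$$
\operatorname{sign}(p-1)=\operatorname{sign}(\gamma-\gamma_*).\tag{5}
$$
Indeed, in terms of $x=u/v\in(0,1)$, the condition $t_2=1$ gives
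$$
p-1=\frac{(1-x)(1-m-mx)}{x},\qquad \gamma=(1-x)\sqrt{m+(1-m)x^{-2}} .
$$
For $m\le1/2$ both sides of (5) are positive. For $m>1/2$, the coupling $\gamma$ decreases with $x$ and equals $\gamma_*$ at $x=(1-m)/m$.

**Theorem 1.** *Let $\hat f\ge0$ and $\gamma\ge\gamma_*$. There is $c=c(m,\gamma)>0$ such that the following holds for every $\delta>0$.*

*(a) For any sequence of placements, with high probability*
$$
g\le g_0-c\Delta^2+\delta .
$$

*(b) For any sequence of real amplitudes obeying (3), with high probability there are a unit vector $\psi$ and a number $0\le y\le g_0-c\Delta^2+\delta$ such that $\|(\mathcal H+iy)\psi\|\le b^{-1/5}$. In particular, $\|e^{-i\mathcal Ht}\psi\|\ge e^{-yt}-tb^{-1/5}$ for all $t\ge0$.*

**Theorem 2.** *(a) Let $f$ and $\gamma$ be arbitrary, and let real amplitudes obey (3) and $\max_n|q_n-m|\to0$. For every $\delta>0$, with high probability $\|(z-\mathcal H)^{-1}\|\le C(\delta)$ throughout $\operatorname{Im}z\ge-g_0+\delta$. This applies to the evenly spaced placement.*

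*(b) Suppose that $\gamma<\gamma_*$, or that $\gamma>\gamma_*$ and $\hat f$ takes a negative value. Then there are $\delta>0$ and a sequence of placements for which $g\ge g_0+\delta$ with high probability.*

Theorem 2(a) is a standard consequence of the stability criterion. We include it to show that $g_0$ cannot be lowered in either part of Theorem 1. Under the assumptions of Theorem 1, the gap found in [7] is therefore the maximum over all placements, and it is missed whenever $\Delta$ stays away from zero.

**3.** We first pass to a deterministic operator. The self-energy map is
$$
\mathcal J(X)=\langle HXH\rangle,\qquad \mathcal J(X)_{nl}=\delta_{nl}\sum_jJ_{nj}X_{jj}+J_{nl}X_{ln}.\tag{6}
$$
It is completely positive, self-adjoint for the trace inner product, and satisfies $\mathcal J(1)=1$. Hence it preserves the trace and is a contraction in the operator and Hilbert–Schmidt norms. On diagonal matrices it acts as $\tilde J$.

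Write $H=\sum_\alpha\xi_\alpha H_\alpha$ with independent standard Gaussians $\xi_\alpha$ and real symmetric $H_\alpha$. Let $\ell_\alpha$ be the creation operators on the full Fock space with vacuum $\Omega$, so that $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$. Put
$$
L=\sum_\alpha H_\alpha\otimes\ell_\alpha,\qquad h=L+L^* .
$$
Then $L^*XL=\mathcal J(X)$ for every $N\times N$ matrix $X$, and $\|h\|\le2$.

It is convenient to use the variable $\zeta=iz$ and the operators
$$
B=i\mathcal H=\gamma P+iH,\qquad B_{\rm f}=\gamma P+ih .
$$
Thus $g=\min\operatorname{Re}\operatorname{sp}B$. We define $g_{\rm f}=\min\operatorname{Re}\operatorname{sp}B_{\rm f}\in[0,\gamma]$. Let $s(\zeta)=\|(B-\zeta)^{-1}\|^{-1}$, with value zero on the spectrum, and define $s_{\rm f}$ in the same way. Both functions are 1-Lipschitz.

We use the following form of [12, Theorem 2.2]. Let $X$ be a self-adjoint Gaussian $d\times d$ matrix with $\langle(X-\langle X\rangle)^2\rangle=1$, and let $\beta^2$ be the norm of the covariance matrix of its entries. Let $X_{\rm f}$ be obtained by replacing each $\xi_\alpha$ with $\ell_\alpha+\ell_\alpha^*$. Then, with probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $X$ and $X_{\rm f}$ is at most
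$$
C\beta^{1/2}(\ln d)^{3/4}+C\beta t .
$$

Apply this to $H$ and to the self-adjoint $2N\times2N$ matrix with off-diagonal blocks $B-\zeta$ and $(B-\zeta)^*$. In both cases $\beta^2\le C/b$. Taking $t=\ln N$ and a net of mesh $1/N$ in $\zeta$, we obtain, with high probability,
$$
\|H\|\le3,\qquad |s(\zeta)-s_{\rm f}(\zeta)|\le b^{-1/5}\quad\text{for }|\zeta|\le\gamma+4.\tag{7}
$$
On this event $s\ge1$ outside the disc.

The next two lemmas are versions of the stability criterion of [9]. We derive them by a Fock space factorization in the spirit of [15]. Put $\Phi_R(X)=\mathcal J(R^*XR)$.

**Lemma 1.** *If $R=R^T$ is invertible and $\Lambda=\sum_{j\ge0}\|\Phi_R^j(1)\|^{1/2}<\infty$, then*
$$
s_{\rm f}(\zeta)\ge\frac1{\Lambda^2\|R\|}-\|R^{-1}-\mathcal J(R)-\gamma P+\zeta\| .
$$

*Proof.* We have the identity
$$
R^{-1}-\mathcal J(R)+ih=(1+iL^*R)\,R^{-1}\,(1+iRL).\tag{8}
$$
Also $\|(RL)^j\|^2=\|\Phi_R^j(1)\|$ and $\|(L^*R)^j\|^2=\|\Phi_{R^*}^j(1)\|$. These norms agree by complex conjugation, since $R^*=\bar R$. Both outer factors in (8) therefore have inverses of norm at most $\Lambda$. The operator (8) differs from $B_{\rm f}-\zeta$ by the matrix in the statement. ∎

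**Lemma 2.** *For $\zeta$ in the unbounded component of the resolvent set of $B_{\rm f}$, let $R(\zeta)$ be the vacuum block of $G_{\rm f}(\zeta)=(B_{\rm f}-\zeta)^{-1}$. Then $R=R^T$ is invertible,*
$$
R^{-1}=\gamma P-\zeta+\mathcal J(R),\tag{9}
$$
*and $\Phi_R$ has spectral radius less than one. If $P$ is diagonal, so is $R$. On a real half-line $(-\infty,y)$ free of spectrum, $R$ is real and positive definite.*

*Proof.* For large $|\zeta|$, iteration gives a solution $R$ of (9) with $\|R\|\le1/2$. It is symmetric, diagonal if $P$ is, and real positive definite if $\zeta<0$. By (8),
$$
G_{\rm f}(x\otimes\Omega)=\sum_{j\ge0}(-iRL)^j(Rx\otimes\Omega).
$$
The $j$-th term lies in the $j$-particle sector, so this solution is the vacuum block.

Let $Y$ be the vacuum block of $G_{\rm f}(\zeta')^*G_{\rm f}(\zeta)$. Orthogonality of the sectors gives
$$
Y=R(\zeta')^*\big(1+\mathcal J(Y)\big)R(\zeta).
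$$
This identity and $(\gamma P-\zeta+\mathcal J(R))R=1$ continue analytically in $\zeta$ and $\bar\zeta'$. Symmetry, diagonality and reality on the half-line persist for the same reason. Positivity persists because $R$ remains invertible.

At $\zeta'=\zeta$ the matrix $W=1+\mathcal J(Y)\ge1$ satisfies
$$
\Phi_R(W)=W-1\le(1-\|W\|^{-1})W.
$$
Hence $\|\Phi_R^j\|=\|\Phi_R^j(1)\|$ decays exponentially. ∎

**4.** We now prove the extremal inequality. Here $P$ is any real projection of rank $M$. In this section only, $m$ stands for $M/N$. This changes $g_0$ and $\Delta$ by $o(1)$, and it preserves $\gamma\ge\gamma_*$ because $\gamma_*$ increases with $m$.

Let $y_{\rm f}\ge g_{\rm f}$ be the smallest real point of $\operatorname{sp}B_{\rm f}$, or $+\infty$ if there is none.

**Proposition 1.** *If $\hat f\ge0$ and $\gamma\ge\gamma_*$, then $y_{\rm f}\le g_0-c\Delta^2$.*

*Proof.* Write $\tau=N^{-1}\operatorname{tr}$. Since $\hat f\ge0$, the function $f$ agrees almost everywhere with a continuous positive definite function. By monotonicity and continuity at zero, it agrees everywhere. Thus $J$ is positive semidefinite. By (6), so is $\mathcal J$ on the space of real symmetric matrices.

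Take $y<y_{\rm f}$, and put $R=R(y)$ and $A=\gamma P-y$. Let $\mathcal C(X)=RXR$. The map $\Phi_R=\mathcal J\mathcal C$ has the same spectrum as the self-adjoint map $\mathcal J^{1/2}\mathcal C\mathcal J^{1/2}$. By Lemma 2, there is $\rho<1$ such that
$$
\tau\big[(R\,\mathcal J(X))^2\big]\le\rho\,\tau[X\mathcal J(X)]\tag{10}
$$
for all real symmetric $X$.

We extract three constraints that no longer contain $\mathcal J$. The choice $X=1$ and the trace of (9) give
$$
\tau(R^2)<1,\qquad \tau(R^{-1}-R-A)=0.\tag{11}
$$
For $X=R-\sigma^{-1}$, equation (9) gives
$$
R\,\mathcal J(X)=1-R(A+\sigma^{-1}),\qquad 
\tau[X\mathcal J(X)]=1-\tau(RA)-2\sigma^{-1}\tau(R)+\sigma^{-2}.
$$
Inserting these in (10), with $\rho$ replaced by one, yields
$$
\tau\big[(R(A+\sigma^{-1}))^2\big]-\tau(RA)-\sigma^{-2}\le0.\tag{12}
$$

We combine the constraints using the multipliers
$$
\nu=\frac{p^2(p-1)}{\sigma^2D},\qquad \mu=\frac{D-2p}{\sigma D},\qquad D=\sigma^2+1-p .
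$$
We have $\mu>0$ because $\sigma^2\ge4p$. By (5), the hypothesis $\gamma\ge\gamma_*$ says exactly that $\nu\ge0$. For real positive definite $X$ define
$$
\Psi_y(X)=\tau\big[(X(A+\sigma^{-1}))^2\big]-\tau(XA)-\sigma^{-2}
+\nu\,[\tau(X^2)-1]+\mu\,\tau(X^{-1}-X-A).
$$
By (11) and (12),
$$
\Psi_y(R(y))\le0.\tag{13}
$$

On the other hand, $\Psi_{g_0}$ is nonnegative. To see this, let $U=u+\gamma P$, so that $U^2=\sigma U-p$ and $\tau(U^{-j})=t_j$. At $y=g_0$, relation (4) gives
$$
A=U-t_1,\qquad A+\sigma^{-1}=U^2/\sigma .
$$
At $X=U^{-1}$ the terms with $\nu$ and $\mu$ vanish, and
$$
\Psi_{g_0}(U^{-1})=\frac{\tau(U^2)}{\sigma^2}-\frac{\tau(U)-t_1}{\sigma}-\frac1{\sigma^2}
=\frac{\sigma t_1-p-1}{\sigma^2}=0 .
$$
The gradient at this point is
$$
2\sigma^{-2}U^3-(U-t_1)+2\nu U^{-1}-\mu(U^2+1).
$$
Multiply it by $\sigma^2$ and use $U^2=\sigma U-p$, $U^3=(\sigma^2-p)U-\sigma p$ and $pU^{-1}=\sigma-U$. The coefficient of $U$ and the constant term are, respectively,
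$$
2(\sigma^2-p)-\sigma^2-\frac{2p(p-1)}D-\sigma^2\Big(1-\frac{2p}D\Big)=0,
$$
$$
-2\sigma p+\sigma(p+1)+\frac{2\sigma p(p-1)}D+\sigma(p-1)\Big(1-\frac{2p}D\Big)=0 .
$$
So the gradient vanishes. All terms of $\Psi_{g_0}$ are convex. Keeping only the quadratic remainder of the first, we obtain
$$
\Psi_{g_0}(X)\ge\sigma^{-2}\tau\big[((X-U^{-1})U^2)^2\big]\ge u^4\sigma^{-2}\,\tau\big[(X-U^{-1})^2\big].\tag{14}
$$

If $y_{\rm f}>g_0$, then (13) and (14) force $R(g_0)=U^{-1}$. This gives $\tau(R^2)=t_2=1$, contrary to (11). Hence $y_{\rm f}\le g_0$.

To obtain the deficit, take $-1\le y<y_{\rm f}$ and put $R_1=R-U^{-1}$. Since $\tau(R^2)<1$, we have $|\Psi_y(R)-\Psi_{g_0}(R)|\le C(g_0-y)$. Therefore
$$
\tau(R_1^2)\le C(g_0-y).
$$
Let $Q=\mathcal J(U^{-1})-t_1=-(\gamma/p)(\mathcal J(P)-m)$. Equation (9) can be rewritten as
$$
U^{-1}Q=-R_1(U+Q)-(g_0-y)R-R\,\mathcal J(R_1).
$$
The operator norms of $U$ and $Q$ are bounded, so the Cauchy–Schwarz inequality gives $\tau|Q|\le C(g_0-y)^{1/2}$. The diagonal entries of $\mathcal J(P)$ are the $q_n$, whence $\Delta\le(p/\gamma)\,\tau|Q|$. Letting $y\uparrow y_{\rm f}$ completes the proof. ∎

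By (7), $s(y_{\rm f})\le b^{-1/5}$ with high probability. This is the first assertion of Theorem 1(b). The second follows from Duhamel's formula, since $e^{-Bt}$ is a contraction.

**5.** An approximate eigenvalue of a nonnormal matrix need not lie near a true one. We now show that, for placements, the true gap does follow $g_{\rm f}$.

**Lemma 3.** *For every $0<\delta<1$ there is $c(\delta)>0$ such that, for all placements, $s_{\rm f}(\zeta)\ge c(\delta)$ when $\operatorname{Re}\zeta\le g_{\rm f}-\delta$.*

*Proof.* The numerical range of $B_{\rm f}$ lies in $[0,\gamma]+i[-2,2]$. It is therefore enough to consider the rectangle
$$
\mathcal R=\{-2\le\operatorname{Re}\zeta\le g_{\rm f}-\delta,\ |\operatorname{Im}\zeta|\le3\}.
$$
For the same reason, $\|R\|\le1/2$ on the line $\operatorname{Re}\zeta=-2$.

Write $R=\operatorname{diag}(r_n)$. On diagonal matrices $\Phi_R$ acts as $T=\tilde J|R|^2$. Its spectral radius is $\||R|\tilde J|R|\|=\|R\tilde JR\|$, which is less than one for $\operatorname{Re}\zeta<g_{\rm f}$ by Lemma 2. Since $R\tilde JR$ is analytic, the three lines theorem gives
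$$
\||R|\tilde J|R|\|\le\rho:=4^{-\delta/(\gamma+2)}\quad\text{on }\mathcal R .
$$

Next we bound $r_n$. Test the inequality $\||R|\tilde J|R|\|<1$ on the indicator of an arc $I$ of $\lceil cb\rceil$ sites. By (2), $\sum_{l\in I}|r_l|\le Cb$, and hence $|\sum_l\tilde J_{nl}r_l|\le C$. Equation (9) then gives $|r_n|\ge1/C$ for $-3<\operatorname{Re}\zeta<g_{\rm f}$ and $|\operatorname{Im}\zeta|<4$.

In this region $\ln(2C|r_n|)$ is positive and harmonic, and at $\zeta=-2$ it is at most $\ln C$. Harnack's inequality yields $|r_n|\le C_0=C_0(\delta)$ on $\mathcal R$.

Finally we bound the row sums of
$$
T^j=\tilde J|R|\,\big(|R|\tilde J|R|\big)^{j-1}|R| .
$$
Each row has Euclidean norm at most $CC_0^2b^{-1/2}\rho^{j-1}$. The entries within distance $C_1jb$ of the diagonal therefore sum to at most $CC_0^2(C_1j)^{1/2}\rho^{j-1}$.

For the other entries we use $(T^j)_{nl}\le C_0^{2j}(\tilde J^j)_{nl}$. By (2) and the exponential Chebyshev inequality, their sum is at most $C_0^{2j}C^je^{-C_1j/C}$. This is at most $2^{-j}$ when $C_1=C_1(\delta)$ is large.

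Thus $\Lambda\le C(\delta)$, and Lemma 1 applies with zero error term. ∎

**Proposition 2.** *For any sequence of placements, $g-g_{\rm f}\to0$ in probability.*

*Proof.* Fix $0<\eta<1$. Lemma 3 and (7) give $g\ge g_{\rm f}-\eta$ with high probability.

For the opposite bound we use a maximum principle argument, as in the passage from quasimodes to resonances [16]. The a priori estimate comes from fractional moments [17] and the symmetry $B=B^T$.

Fix $\zeta$ and let $G=(B-\zeta)^{-1}$. Let $G^{(n)}$ be the resolvent with the $n$-th row and column removed. All these inverses exist almost surely. We have $G_{nn}=(iH_{nn}+w)^{-1}$ with $w$ independent of $H_{nn}$, and the density of $H_{nn}$ is at most $Cb^{1/2}$. Hence
$$
\langle|G_{nn}|^{1/2}\rangle\le Cb^{1/4},
$$
and the same holds for $G^{(n)}_{ll}$. For $l\ne n$, symmetry gives
$$
G_{nl}^2=G_{nl}G_{ln}=G_{nn}\big(G_{ll}-G^{(n)}_{ll}\big).
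$$
By the Cauchy–Schwarz inequality, $\langle|G_{nl}|^{1/2}\rangle\le Cb^{1/4}$ as well. Summing over the entries gives $\langle\|G\|^{1/2}\rangle\le CN^{9/4}$. By Markov's inequality, with high probability
$$
\int_{|\zeta|\le\gamma+5}\|G(\zeta)\|^{1/2}\,d^2\zeta\le N^3.\tag{15}
$$

Assume (7) and (15), and suppose that $g>g_{\rm f}+2\eta$. Then $\|G\|^{1/2}$ is subharmonic for $\operatorname{Re}\zeta<g$. Averaging over discs of radius $\eta$ gives $\|G\|\le N^7$ for $\operatorname{Re}\zeta\le g_{\rm f}+\eta$ and large $N$.

On the line $\operatorname{Re}\zeta=g_{\rm f}-\delta$ we have $\|G\|\le C(\delta)$, by Lemma 3 and (7). The three lines theorem gives
$$
\|G(\zeta)\|\le C(\delta)N^{7\delta/\eta}\quad\text{for }\operatorname{Re}\zeta=g_{\rm f}.
$$
But this line meets $\operatorname{sp}B_{\rm f}$, and there (7) gives $\|G\|\ge N^{\varepsilon/5}$. For $\delta=\varepsilon\eta/40$ and large $N$ this is a contradiction. ∎

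Since $g_{\rm f}\le y_{\rm f}$, Propositions 1 and 2 prove Theorem 1(a).

**6.** We turn to lower bounds. By (7) and the Lipschitz property of $s_{\rm f}$, it suffices to prove $\liminf_Ns_{\rm f}(\zeta)>0$ at each point of the relevant closed half-plane with $|\zeta|\le\gamma+4$. Define
$$
F(w,m)=\frac{1-m}{w}+\frac m{w+\gamma},\qquad K(w,m)=\frac{1-m}{|w|^2}+\frac m{|w+\gamma|^2}.
$$

**Lemma 4.** *If $\operatorname{Re}\zeta\le g_0$ and $\zeta\ne g_0$, the equation $w+\zeta=F(w,m)$ has exactly one root with $K<1$. Near $\zeta=g_0$ this root is the analytic branch with $w(g_0)=u$ and $w'(g_0)=-1/2$.*

*Proof.* Suppose that a root has $K=1$. Taking real parts gives $\operatorname{Re}\zeta=m\gamma/|w+\gamma|^2$. Since $K(|w|,m)\le K(w,m)=1$, we have $|w|\ge u$. Hence
$$
\frac m{|w+\gamma|^2}=1-\frac{1-m}{|w|^2}\ge\frac m{v^2}.
$$
So $\operatorname{Re}\zeta\ge g_0$, with equality only for $w=u$ and $\zeta=g_0$.

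The equation is equivalent to a monic cubic whose roots avoid $0$ and $-\gamma$. The number of roots with $K<1$ is therefore constant on the connected set in the statement. As $\zeta\to-\infty$ the roots tend to $\infty$, $0$ and $-\gamma$, so this number is one.

The root $u$ at $\zeta=g_0$ is simple, because $\partial_wF=-t_2=-1$ there. Its branch has $K<1$ for real $\zeta$ slightly below $g_0$. By connectedness, it has $K<1$ on a punctured half-disc. ∎

To prove Theorem 2(a), take $R=(w+\gamma P)^{-1}$ with this root. The Cauchy–Schwarz inequality gives $\sum_lJ_{nl}|P_{nl}|\le Cb^{-1/2}$, so (6) and the hypothesis imply $\|\mathcal J(P)-m\|\to0$. Thus $\mathcal J(R)=F+o(1)$ and $\Phi_R(1)=K+o(1)$ in norm, and Lemma 1 applies. The evenly spaced placement is the case $a=0$ of the next construction.

For Theorem 2(b) we use a grating of channels. Fix $k>0$ and $|a|<\min(m,1-m)$, and put $m_a(\theta)=m+a\cos\theta$. Let $\omega$ be the multiple of $2\pi/N$ nearest to $k/b$, so that $b\omega\to k$. Define
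$$
e_n=\sum_{l=1}^n\Big(\frac MN+a\cos\omega l\Big),\qquad P_{nn}=\lfloor e_n\rfloor-\lfloor e_{n-1}\rfloor .
$$
For large $N$ this is a placement of exactly $M$ channels.

On continuous $2\pi$-periodic functions, let
$$
(\mathsf J\phi)(\theta)=\int f(x)\,\phi(\theta+kx)\,dx .
$$
This operator is compact, with eigenvalues $\hat f(jk)$, $j\in\mathbb Z$. The eigenvalue $1$ is simple, and the others lie in $(-1,1)$. For continuous periodic $\phi_0,\phi_1$ we have, uniformly in $n$,
$$
\sum_l\tilde J_{nl}\,\phi_{P_{ll}}(\omega l)=\mathsf J\big[(1-m_a)\phi_0+m_a\phi_1\big](\omega n)+o(1).\tag{16}
$$
Indeed, the partial sums of $P_{ll}-m_a(\omega l)$ are bounded, while each row of $\tilde J$ has total variation $O(1/b)$. For smooth functions, summation by parts reduces (16) to the convergence of a Riemann sum. Uniform approximation gives the general case.

Suppose now that, at a given $\zeta$, there are continuous periodic functions $w\notin\{0,-\gamma\}$ and $\phi>0$, and a number $\rho<1$, such that
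$$
w+\zeta=\mathsf JF(w,m_a),\qquad \mathsf J\big[K(w,m_a)\phi\big]\le\rho\,\phi.\tag{17}
$$
Take the diagonal matrices with $R_{nn}=(w(\omega n)+\gamma P_{nn})^{-1}$ and $X_{nn}=\phi(\omega n)$. By (16), $R$ solves (9) up to $o(1)$ in norm, and $\Phi_R(X)\le(\rho+o(1))X$. Lemma 1 then gives $\liminf s_{\rm f}(\zeta)>0$. It remains to solve (17).

Let $\mathcal D=\{\operatorname{Re}\zeta\le g_0,\ |\zeta|\le\gamma+4\}$. At $a=0$, Lemma 4 supplies a constant solution of the first equation at every point of $\mathcal D$. Its linearization $1-(\partial_wF)\mathsf J$ is invertible: away from $g_0$ we have $|\partial_wF|\le K<1$, and at $g_0$ it equals $1+\mathsf J$. The implicit function theorem gives local solutions analytic in $(\zeta,a)$. Near any point other than $g_0$, the inequality in (17) holds with $\phi=1$ for small $a$.

Near $(g_0,0)$, the operator $\phi\mapsto\mathsf J[K\phi]$ has a simple real eigenvalue $\rho(\zeta,a)$ close to one. Its eigenfunction is close to $1$ and hence positive. The eigenvalue is real analytic, and the shift $\theta\to\theta+\pi$ shows that it is even in $a$. Therefore
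$$
\rho(\zeta,a)=\rho(\zeta,0)+a^2\rho_2(\zeta,a)\tag{18}
$$
with $\rho_2$ continuous. By Lemma 4, $\rho(\zeta,0)\le1$ for $\operatorname{Re}\zeta\le g_0$, and its derivative in $\operatorname{Re}\zeta$ at $g_0$ equals $t_3$.

We compute $\rho_2(g_0,0)$. Put $\kappa=\hat f(k)$ and $d_j=u^{-j}-v^{-j}$. At $\zeta=g_0$ the solution $w$ is real. Writing $\tilde w=w-u$, we have, to second order,
$$
F=t_1-\tilde w-ad_1\cos\theta+t_3\tilde w^2+ad_2\tilde w\cos\theta,
$$
$$
K=1-2t_3\tilde w-ad_2\cos\theta+3t_4\tilde w^2+2ad_3\tilde w\cos\theta .
$$
Insert $\tilde w=aw_1\cos\theta+a^2w_2(\theta)+O(a^3)$ in the first equation of (17). With a bar denoting the mean over $\theta$, this gives
$$
w_1=-\frac{\kappa d_1}{1+\kappa},\qquad \overline{w_2}=\frac{t_3w_1^2+d_2w_1}4 .
$$
The first-order term of $K$ is $aK_1\cos\theta$, where $K_1=-(2t_3w_1+d_2)$. The eigenfunction with mean one is then
$$
\phi=1+a\,\frac{\kappa K_1}{1-\kappa}\cos\theta+O(a^2).
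$$
Since $\rho=\overline{K\phi}$, we find $\rho_2(g_0,0)=-t_3\chi(\kappa)$, where
$$
\chi(\kappa)=-\frac1{2t_3}\Big[(3t_4-t_3^2)w_1^2+(2d_3-t_3d_2)w_1+\frac{\kappa}{1-\kappa}(2t_3w_1+d_2)^2\Big].\tag{19}
$$

Suppose that $0<\chi'<\chi(\kappa)$. By (18), in a fixed neighbourhood of $(g_0,0)$ we have $\rho<1$ whenever $a\ne0$ and $\operatorname{Re}\zeta\le g_0+\chi'a^2$. Finitely many of the neighbourhoods constructed above cover $\mathcal D$. For small $a$ they also cover $\{\operatorname{Re}\zeta\le g_0+\chi'a^2,\ |\zeta|\le\gamma+4\}$. Thus, for every sufficiently small fixed $a\neq0$,
$$
g\ge g_0+\chi'a^2\quad\text{with high probability.}\tag{20}
$$

Only the sign of $\chi$ remains to be found. For small $\kappa$ the bracket in (19) equals $\kappa(d_2^2-2d_1d_3+t_3d_1d_2)+O(\kappa^2)$. Using (4) together with
$$
d_1=\gamma/p,\qquad d_2=d_1\sigma/p,\qquad d_3=d_1(\sigma^2-p)/p^2,
$$
we obtain
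$$
\chi(\kappa)=-\frac{\gamma^2(p-1)}{2p^4t_3}\,\kappa+O(\kappa^2).\tag{21}
$$
The factor $p-1$ is the one that fixed the sign of the multiplier $\nu$ in Section 4.

The function $\hat f$ is continuous, equals one at zero and vanishes at infinity. It therefore takes every small positive value. If it is negative anywhere, it also takes every small negative value. By (5) and (21), under either hypothesis of Theorem 2(b) we can choose $k$ with $\chi(\hat f(k))>0$. Then (20) proves the theorem. ∎

In conclusion, for the ensembles of Section 2 the band structure already affects the gap once the positions of the channels are taken into account. If $\hat f\ge0$ and $\gamma\ge\gamma_*$, even spacing is optimal and gives the GOE value. If $\gamma<\gamma_*$, or if $\gamma>\gamma_*$ and $\hat f$ changes sign, a grating with period comparable to the bandwidth does better. In particular, for $m\le1/2$ a sharply cut band can be made to decay faster than the GOE at every coupling, while an exponential or Gaussian band cannot.

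We have not determined the largest gap in the cases where $g_0$ is exceeded, nor settled the case $\gamma=\gamma_*$ when $\hat f$ changes sign. For amplitudes that are not placements, our upper bound concerns the approximate resonances of Theorem 1(b) rather than exact poles.

### References

[1] C. Mahaux and H.A. Weidenmüller, *Shell-model Approach to Nuclear Reactions* (North-Holland, Amsterdam, 1969).

[2] V.V. Sokolov and V.G. Zelevinsky, Nucl. Phys. A504 (1989) 562.

[3] Y.V. Fyodorov and D.V. Savin, arXiv:2606.10957.

[4] F. Haake, F.M. Izrailev, N. Lehmann, D. Saher, and H.-J. Sommers, Z. Phys. B88 (1992) 359.

[5] N. Lehmann, D. Saher, V.V. Sokolov, and H.-J. Sommers, Nucl. Phys. A582 (1995) 223.

[6] B.C. Hall and C.-W. Ho, arXiv:2006.07168.

[7] D.V. Savin, arXiv:chao-dyn/9511010.

[8] M. Shcherbina and T. Shcherbina, arXiv:2112.04455.

[9] L. Erdős, T. Krüger, and D. Renfrew, arXiv:1908.05178.

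[10] Y. Han, arXiv:2408.00567.

[11] A.S. Bandeira, M.T. Boedihardjo, and R. van Handel, Invent. Math. 234 (2023) 419.

[12] A.S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, arXiv:2406.11453.

[13] P. Freitas, SIAM J. Control Optim. 37 (1999) 376.

[14] H. Dietert and J. Evans, arXiv:2103.10064.

[15] F. Lehner, Amer. J. Math. 121 (1999) 453.

[16] S.-H. Tang and M. Zworski, Math. Res. Lett. 5 (1998) 261.

[17] M. Aizenman and S. Molchanov, Commun. Math. Phys. 157 (1993) 245.
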